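# Sharp Exponents for Herding Data Structures in the One-Probe and Hashing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much preprocessing can speed up the Frank-Wolfe algorithm on the Herding problem. A data structure stores $n$ vertices in the unit ball of $\mathbb R^d$. Given a target $\mu$ in their convex hull, it must find a convex combination $w$ with $\frac12\|w-\mu\|_2^2\le\epsilon$. The hashing method of [Song, Xu, Yang and Zhang, 2022] costs $\widetilde O(d+n^\rho)$ per iteration, where $\rho=1-O(\epsilon^2)$.

Let $\epsilon\le1/4$ be constant, $k=\lfloor1/(2\epsilon)\rfloor$, and $k\ln^2n\le d\le n^{o(1)}$. We prove two pairs of bounds for randomized data structures whose targets are independent of their randomness. Each pair matches when $1/(2\epsilon)$ is an integer.

- In the cell-probe model with $n^{o(1)}$-bit cells and shared randomness, $t$ probes require $n^{k/t-o(1)}$ cells. This is unconditional and holds even for approximate membership in the hull. One probe into $n^{1/(2\epsilon)+o(1)}$ cells suffices.
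- Space $n^{1+\rho_u+o(1)}$ and query time $n^{\rho_q+o(1)}$ suffice whenever $\sqrt{\rho_q}+\sqrt{2\epsilon\rho_u}>\sqrt{1-2\epsilon}$. Every hashing scheme whose buckets depend on only $n^{o(1)}$ bits about the data needs $\sqrt{\rho_q}+\sqrt{\rho_u/k}\ge\sqrt{1-1/k}$, even if it opens buckets adaptively.

In particular, when $1/(2\epsilon)$ is an integer, the best query exponent of such a scheme with almost linear space is exactly $1-2\epsilon$.

## 1 Introduction

Many iterative optimization methods search the same set of vectors in every iteration, so it is natural to preprocess that set. The Frank-Wolfe ($\mathsf{FW}$) algorithm [FW56] is a basic example. To minimize a smooth convex function over the convex hull of $n$ vertices, it repeatedly looks for a vertex that is well aligned with the negative gradient.

Xu, Song and Shrivastava [XSS21] implemented this search with locality-sensitive hashing ($\mathsf{LSH}$). Song, Xu, Yang and Zhang [SXYZ22] added Johnson-Lindenstrauss ($\mathsf{JL}$) transforms and lowered the cost per iteration to $\widetilde O(d+n^\rho)$ with almost linear space. Their main application is Herding [Wel09, BLO12], which approximates a given mean vector $\mu$ by a convex combination of data points.

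The exponent $\rho$ depends on the accuracy. The convergence proof of [SXYZ22] lowers the search threshold to $O(\epsilon)$, and at that threshold its formula gives $\rho=1-O(\epsilon^2)$. This leaves two questions: 1). What is the best exponent that hashing can achieve for Herding? 2). How much space does an arbitrary data structure need to replace the iterations by a few lookups?

For the first question, we show that the exponent can be lowered to any number above $1-2\epsilon$. When $1/(2\epsilon)$ is an integer, it cannot go below $1-2\epsilon$ in a hashing model that allows adaptive queries and a short data-dependent hint. At these accuracies we determine the whole time-space trade-off of the model.

For the second question, recall that every target is $\epsilon$-approximated by an average of about $1/(2\epsilon)$ vertices. There are about $n^{1/(2\epsilon)}$ such averages. We show that a table of this size suffices for one probe, although the query must choose its cell without knowing the vertices. Up to rounding the exponent down, no smaller table with $n^{o(1)}$-bit cells works. With polynomially many such cells, every data structure needs $\Omega(1/\epsilon)$ probes, which is the iteration count of $\mathsf{FW}$.

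**Roadmap.** Section 2 discusses earlier work. Section 3 defines the problems and states the results. Section 4 compares the bounds and outlines the proofs, and Section 5 concludes. Section 6 collects tools and describes the hard instance. Sections 7 and 8 prove the two cell-probe bounds. Section 9 proves the hashing lower bound, and Section 10 gives the matching algorithm.

## 2 Related work

### 2.1 Frank-Wolfe and Herding

Herding was introduced by Welling [Wel09] and identified with $\mathsf{FW}$ on a quadratic objective in [BLO12]. Maurey's argument [Pis81] shows that $O(1/\epsilon)$ vertices suffice, and this sparsity is optimal [Jag13, MPVW17]. Lower bounds of order $1/\epsilon$ are also known for the number of calls to a linear minimization oracle, including for randomized methods [Pok26]. These bounds do not constrain a data structure, whose cells may hold many vertices or any other function of the input.

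### 2.2 Data Structures for Convex Hulls and Near Neighbors

Approximate polytope membership is well understood in fixed dimension [AFM17]. In high dimension, Har-Peled, Kumar, Mount and Raichel [HKMR15] reduce hull membership to near neighbor queries by an $\mathsf{FW}$-type iteration. Polytopes given by inequalities are treated in [AEF18]. Building a near neighbor table on all of Maurey's averages gives space $n^{O(1/\epsilon)}$, with a loss in the constant of the exponent.

The closest lower bounds concern near neighbor search. They are the cell-probe bounds of [AIP06, PTW10] and the sharp one-probe and list-of-points bounds of Andoni, Laarhoven, Razenshteyn and Waingarten [ALRW17].

Those cell-probe bounds do not directly give ours. In the random near neighbor instance, a planted point is hidden by noise independent of the data. A Herding target lies inside the hull, and in our instance the noise consists of other vertices that the data structure knows. One can also encode lopsided set disjointness by asking whether an average of $k$ basis vectors lies in a face of the simplex. A missing vertex then creates a distance of only about $1/k$, so this gives an exponent of order $\epsilon^{-1/2}$.

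## 3 Herding with Preprocessing

### 3.1 Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal B(S)$ for the convex hull of $S$. Asymptotic notation refers to $n\to\infty$. Throughout,
$$\gamma:=\sqrt{2\epsilon},\qquad k:=\lfloor1/(2\epsilon)\rfloor .$$

**Problem Settings.** The input is a set $S$ of at most $n$ vertices in the unit ball of $\mathbb R^d$. A target $\mu$ in the unit ball arrives after preprocessing. All input coordinates are integer multiples of $1/(nd)$. Preprocessing and queries share a random string that is independent of $S$ and $\mu$. As in the Herding algorithms of [SXYZ22], a query uses only the vector $\mu$, and has no access to a distribution with mean $\mu$.

**Problem 3.1 (Herding).** Given $\mu$, either fail or output vertices of $S$, as vectors, together with convex weights. If $\mu\in\mathcal B(S)$, then with probability at least $2/3$ the weighted mean $w$ must satisfy $\frac12\|w-\mu\|^2\le\epsilon$.

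**Problem 3.2 (Membership).** Given $\mu$, accept if $\mu\in\mathcal B(S)$ and reject if $\mu$ is at distance more than $\gamma$ from $\mathcal B(S)$. The answer must be correct with probability at least $2/3$.

A solution to Problem 3.1 solves Problem 3.2 by testing whether $\|w-\mu\|\le\gamma$. Problem 3.1 is the special case $f(w)=\frac12\|w-\mu\|^2$ of the $\mathsf{FW}$ problem, so lower bounds for it also apply to general objectives given after preprocessing.

**Definition 3.3 (Cell-probe model).** The data structure has $M\ge2$ cells of $W$ bits. A query reads at most $t$ cells adaptively. Computation and the shared random string are free.

**Definition 3.4 (Hashing model).** Preprocessing computes an arbitrary *hint* of $n^{o(1)}$ bits from $S$. The hint and the random string determine sets $A_j\subseteq\mathbb R^d$, indexed by names $j$ of $n^{o(1)}$ bits. Bucket $j$ stores $S\cap A_j$, and the space is $\sum_j|S\cap A_j|$.

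A query sees $\mu$, the hint and the random string, and opens buckets adaptively. Opening bucket $j$ reveals its contents and takes time $1+|S\cap A_j|$. All other computation is free. Every output vertex must have appeared in an opened bucket. A run that exceeds the stated space or time counts as a failure.

This extends the list-of-points model of [ALRW17] by the hint and by adaptivity. Adaptivity is needed because each $\mathsf{FW}$ query depends on earlier answers. The model includes the $\mathsf{LSH}$-$\mathsf{JL}$ method of [SXYZ22] when its hash functions are data-independent.

### 3.2 Our Results

The first two results concern arbitrary data structures.

**Theorem 3.5 (Cell-probe lower bound).** Let $n^{-o(1)}\le\epsilon\le1/4$, $d\ge k\ln^2n$ and $W\le n^{1-\Omega(1)}$. Every cell-probe data structure for Problem 3.1 or Problem 3.2 satisfies
$$t\ln M\ge(1-o(1))\,k\ln(n/W).$$

**Theorem 3.6 (One-probe data structure).** For $0<\epsilon\le1/4$ and every $d$, Problem 3.1 can be solved in the cell-probe model with one probe and $n^{(1+o(1))/(2\epsilon)}$ cells. Each cell holds $\lceil\ln n/(2\epsilon)\rceil$ vertices.

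The next two results concern running time.

**Theorem 3.7 (Herding algorithm).** Fix constants $0<\epsilon\le1/4$ and $\rho_q,\rho_u\ge0$ with
$$\sqrt{\rho_q}+\sqrt{2\epsilon\rho_u}>\sqrt{1-2\epsilon}.$$
For every $d$, Problem 3.1 can be solved with failure probability $1/\mathrm{poly}(n)$ using

- space and preprocessing time $\widetilde O(dn)+n^{1+\rho_u+o(1)}$,
- total query time $\widetilde O(d)+n^{\rho_q+o(1)}$.

For $d=n^{o(1)}$, Problem 3.1 can also be solved in the hashing model with these exponents.

**Theorem 3.8 (Hashing lower bound).** Fix constants $0<\epsilon\le1/4$ and $\rho_q,\rho_u\ge0$, and let $d\ge k\ln^2n$. If Problem 3.1 can be solved in the hashing model with space $n^{1+\rho_u+o(1)}$ and time $n^{\rho_q+o(1)}$, then
$$\sqrt{\rho_q}+\sqrt{\rho_u/k}\ge\sqrt{1-1/k}.$$

## 4 Comparison and Proof Overview

Table 1 compares the bounds. For constant $\epsilon$, the earlier algorithms take a constant number of iterations, so their cost per iteration and total cost have the same exponent.

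| References/Statements | Model | Space | Query cost |
|---|---|---|---|
| [XSS21] | RAM | $dn^{1+o(1)}+d^2n$ | $dn^{1-O(\epsilon^2)}$ |
| [SXYZ22], Choice 1 | RAM | $dn^{1+o(1)}$ | $d+n^{1-O(\epsilon^2)}$ |
| [SXYZ22], Choice 2 | RAM | $dn$ | $d+n$ |
| Theorem 3.7 | RAM | $dn+n^{1+o(1)}$ | $d+n^\rho$ for any $\rho>1-2\epsilon$ |
| Theorem 3.8 | hashing | $n^{1+o(1)}$ | at least $n^{1-1/k-o(1)}$ |
| Theorem 3.6 | cell-probe | $n^{1/(2\epsilon)+o(1)}$ | one probe |
| Theorem 3.5 | cell-probe | at least $n^{k/t-o(1)}$ | $t$ probes |

*Table 1: Herding with constant $\epsilon\le1/4$ and $k\ln^2n\le d\le n^{o(1)}$. Cells have $n^{o(1)}$ bits, and logarithmic factors are omitted.*

**Lower bounds.** We take Gaussian vertices and let the target be nearly the average of $k$ of them. Each planted vertex has correlation about $1/\sqrt k$ with the target.

The main step is Lemma 7.1. Fix any set of targets whose measure is somewhat larger than $n^{-k}$. We show that it receives almost its fair share of the $k$-wise averages, even after conditioning the vertices on an exponentially unlikely event. Hypercontractivity limits the effect of every subtuple of planted vertices. A lower-tail inequality then handles the conditioning. Consequently, a short transcript cannot distinguish an average of vertices from an independent Gaussian vector.

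For hashing, adaptivity does not help before the first planted vertex is found. This allows us to use the hypercontractive calculation of [ALRW17]. A separate argument removes the hint.

**Upper bounds.** The one-probe query hashes a noisy encoding of $\mu$. We analyze the encoding with an exponential-weights version of Herding. A single regret bound controls both the decoding error and the number of encodings that must be stored.

The fast algorithm searches with the normalized residual. While the error exceeds $\epsilon$, some vertex beats the current point by $\sqrt{2\epsilon}$ in this direction. Centering the data at a point of the hull avoids negative search thresholds, where the filters we use are weaker. Together these give the constant in Theorem 3.7.

## 5 Conclusion

For Herding, the gap $1-\rho$ in [SXYZ22] can be improved from order $\epsilon^2$ to arbitrarily close to $2\epsilon$. In the hashing model with almost linear space, it cannot exceed $1/\lfloor1/(2\epsilon)\rfloor$. With any fixed polynomial space, the query exponent in that model tends to $1$ as $\epsilon\to0$.

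Three gaps remain. Our bounds differ by rounding when $1/(2\epsilon)$ is not an integer. We match the cell-probe lower bound only for one probe. Finally, the polynomial lower bound on query time is restricted to the hashing model.

## 6 Preliminary

### 6.1 Probability Tools

Let $\nu$ be the standard Gaussian measure. For a function $F$, the notation $\|F\|_p$ means its $L^p(\nu)$ norm.

**Lemma 6.1 (Hypercontractivity [Nel73]).** Let $g,z$ be independent standard Gaussian vectors, let $\theta\in[0,1]$, and put $y=\theta g+\sqrt{1-\theta^2}z$. For nonnegative $F,H$:

1. $\big\|\mathbb E[F(y)\mid g]\big\|_{1+s}\le\|F\|_{1+s\theta^2}$ for all $s>0$.
2. $\mathbb E[F(g)H(y)]\le\|F\|_p\|H\|_r$ whenever $p,r>1$ and $(p-1)(r-1)\ge\theta^2$.

**Lemma 6.2 (Lower tail [Mar96]; see [BLM13, Chapter 8]).** Let $X$ have independent components. Let $U$ and $c_i\ge0$ be bounded measurable functions such that, for all $x,x'$,
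$$U(x)-U(x')\le\sum_ic_i(x)\mathbf 1[x_i\ne x_i'].$$
Put $V=\sum_i\mathbb E\,c_i(X)^2$. Then $\mathbb E\,e^{s(\mathbb EU-U(X))}\le e^{s^2V/2}$ for all $s>0$.

Restricting this expectation to an event $E$, applying Jensen's inequality and optimizing $s$ gives
$$\mathbb E[U\mid E]\ge\mathbb EU-\sqrt{2V\ln(1/\Pr[E])}.\tag{1}$$

### 6.2 Geometric Tools

**Lemma 6.3.** Let $S$ be a set of at most $n$ points in the unit ball.

1. (Maurey [Pis81].) Every point of $\mathcal B(S)$ is within $1/\sqrt j$ of an average of $j$ points of $S$, with repetitions allowed.
2. (Bădoiu and Clarkson [BC03].) In time $O(nd/\delta^2)$ one can find an average $o$ of $O(\delta^{-2})$ points of $S$ such that $\|s-o\|\le1+\delta$ for all $s\in S$.

**Lemma 6.4 (Spherical filters [ALRW17, Section 3]; see also [Chr17]).** Fix constants $0\le\tau_0<\tau_1<1$ and $\rho_q,\rho_u\ge0$. Suppose that
$$\sqrt{\rho_q}+\theta\sqrt{\rho_u}\ge\sqrt{1-\theta^2},\qquad\text{where }\theta=\frac{\tau_1-\tau_0}{1-\tau_0\tau_1}.$$
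Then $n$ unit vectors in dimension $n^{o(1)}$ can be stored in buckets in expected space and time $n^{1+\rho_u+o(1)}$. The buckets are data-independent random regions with $n^{o(1)}$-bit names. For a fixed unit query $q$, one can list buckets in expected time $n^{\rho_q+o(1)}$ such that

- each given stored vector $x$ with $\langle q,x\rangle\ge\tau_1$ lies in a listed bucket with probability at least $0.9$,
- the expected number of entries $x$ in listed buckets with $\langle q,x\rangle<\tau_0$ is at most $n^{\rho_q+o(1)}$.

### 6.3 The Hard Instance

Assume $2\le k\le n^{o(1)}$ and $d\ge k\ln^2n$. Put
$$d_0=\lceil k\ln^2n\rceil,\quad N=\lfloor n/(2k)\rfloor,\quad R=\sqrt{d_0}+3\sqrt{\ln n},\quad\xi=(\ln n)^{-1/5}.$$
We work in the first $d_0$ coordinates.

Let $\lambda\in\mathbb R^k$ have $\lfloor k/2\rfloor$ entries $(1+\xi)/k$ and $\lfloor k/2\rfloor$ entries $(1-\xi)/k$. If $k$ is odd, the remaining entry is $1/k$. The slight imbalance handles the boundary case $2\epsilon=1/k$. The entries sum to $1$, and $\|\lambda\|^2\ge(1+\xi^2/2)/k$. Hence
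$$\|\lambda\|\ge\frac{1+\xi^2/5}{\sqrt k},\qquad\alpha:=\frac{\max_l\lambda_l}{\|\lambda\|}\le\frac{1+\xi}{\sqrt k}.\tag{2}$$

Let $G=(g_{l,i})_{l\in[k],i\in[N]}$ consist of independent standard Gaussian vectors in $\mathbb R^{d_0}$. We use two distributions of pairs $(y,G)$.

- Under $P_0$, the vector $y$ is standard Gaussian and independent of $G$.
- Under $P_1$, we draw a uniform tuple $I\in[N]^k$ and set $y=\sum_l\lambda_lg_{l,I_l}/\|\lambda\|$. The $k$ vectors $g_{l,I_l}$ are called *planted*.

Let $\mathrm{rd}$ round each coordinate toward zero to a multiple of $1/(nd)$. This moves a vector by at most $1/n$ in the $\ell_1$ norm. Define
$$x(g)=\mathrm{rd}\Big(\frac{g}{\max\{R,\|g\|\}}\Big),\qquad\mu(y)=\mathrm{rd}\Big(\frac{(1-2/n)\|\lambda\|\,y}{\max\{R,\|y\|\}}\Big).$$
The vertex set $S(G)$ consists of all $x(g_{l,i})$ and of $\pm e_1,\dots,\pm e_{d_0}$. It has at most $n$ points.

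**Lemma 6.5.** Under either distribution, the following hold with probability $1-o(1)$.

1. The vertices $x(g_{l,i})$ are distinct.
2. The target $\mu(y)$ is at distance more than $\gamma$ from the hull of the vectors $\pm e_j$ and the non-planted vertices. (Under $P_0$, no vertex is planted.)
3. Under $P_1$, we have $\mu(y)\in\mathcal B(S(G))$.

*Proof.* Put $\hat y=y/\|y\|$. By Gaussian tail bounds and a union bound, we may assume that:

- the norms of $y$ and of all $g_{l,i}$ are within $3\sqrt{\ln n}$ of $\sqrt{d_0}$,
- the $g_{l,i}$ have pairwise distances at least $\sqrt{d_0}$,
- $\|y\|_\infty\le3\sqrt{\ln n}$, and $\langle g,\hat y\rangle\le3\sqrt{\ln n}$ for every non-planted $g$.

The last item uses that non-planted vectors are independent of $y$. Part 1 follows from the first two items.

Put $\zeta=1/\sqrt{k\ln n}$. Then $\langle\hat y,\mu(y)\rangle\ge\|\lambda\|-O(\zeta)$, while every vertex in Part 2 has inner product at most $O(\zeta)$ with $\hat y$. Since $\zeta=o(\xi^2/\sqrt k)$, Eq. (2) shows that the distance exceeds $1/\sqrt k\ge\gamma$.

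Under $P_1$, we have $\mu(y)=(1-2/n)\sum_l\lambda_lx(g_{l,I_l})+e$, where the rounding error satisfies $\|e\|_1\le2/n$. The vector $ne/2$ lies in the hull of the $\pm e_j$, which proves Part 3. ∎

## 7 Cell-Probe Lower Bound

### 7.1 Large Rectangles

The next lemma counts averages of Gaussian vectors that land in an arbitrary set. Its proof follows the pattern of Janson's inequality [Jan90], in which a lower tail is controlled by overlaps between tuples. We first discard tuples containing an overly influential subtuple. This is what makes the constant sharp.

**Lemma 7.1.** Let $a,b\ge1$, and suppose that
$$L:=\exp\Big(\big(\alpha\sqrt a+\sqrt{\ln(40k)}\big)^2\Big)\le\frac{N}{2400\,kb}.\tag{3}$$
If $\nu(A)\ge e^{-a}$ and $\Pr[G\in E]\ge e^{-b}$, then $P_1(A\times E)\ge0.9\,P_0(A\times E)$.

*Proof.* For independent standard Gaussian vectors $g_1,\dots,g_k$, define
$$\psi(g_1,\dots,g_k)=\frac{1}{\nu(A)}\mathbf 1\Big[\sum_l\lambda_lg_l/\|\lambda\|\in A\Big].$$
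Then $\mathbb E\psi=1$. Writing $g_I=(g_{l,I_l})_{l\in[k]}$, we have
$$\frac{P_1(A\times E)}{P_0(A\times E)}=\mathbb E\Big[N^{-k}\sum_{I\in[N]^k}\psi(g_I)\;\Big|\;G\in E\Big].\tag{4}$$

**Truncation.** For nonempty $J\subseteq[k]$, let $\psi_J=\mathbb E[\psi\mid g_l,\ l\in J]$. This depends only on the normalized partial sum over $J$. That sum has correlation $\theta_J$ with the full sum, where
$$\theta_J^2=\sum_{l\in J}\lambda_l^2/\|\lambda\|^2\le|J|\alpha^2.$$
Put $u=\alpha^2a$, $v=\ln(40k)$ and $s=\sqrt{v/u}$. Since $\|\mathbf 1_A/\nu(A)\|_p\le e^{a(p-1)}$, Part 1 of Lemma 6.1 gives
$$\mathbb E\psi_J^{1+s}\le e^{s(1+s)u|J|}.$$
Also $\ln L\ge u+2\sqrt{uv}$, so $s((1+s)u-\ln L)\le-v$. Therefore
$$\mathbb E\big[\psi\,\mathbf 1[\psi_J>L^{|J|}]\big]=\mathbb E\big[\psi_J\mathbf 1[\psi_J>L^{|J|}]\big]\le L^{-s|J|}\,\mathbb E\psi_J^{1+s}\le(40k)^{-|J|}.$$

Let $\widetilde\psi=\psi$ if $\psi_J\le L^{|J|}$ for every nonempty $J$, and let $\widetilde\psi=0$ otherwise. Summing over $J$ gives
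$$\mathbb E\widetilde\psi\ge1-\Big(\big(1+\tfrac1{40k}\big)^k-1\Big)\ge0.95.$$
Moreover, $\widetilde\psi_J:=\mathbb E[\widetilde\psi\mid g_l,\ l\in J]$ is at most $\psi_J\mathbf 1[\psi_J\le L^{|J|}]$. Hence
$$\mathbb E\widetilde\psi_J^2\le L^{|J|}.\tag{5}$$

**Lower tail.** Define
$$U(G)=N^{-k}\sum_I\widetilde\psi(g_I),\qquad c_{l,i}(G)=N^{-k}\sum_{I:\,I_l=i}\widetilde\psi(g_I).$$
All terms are nonnegative. Changing some of the vectors therefore lowers $U$ by at most the sum of their $c_{l,i}(G)$, so Lemma 6.2 applies.

If $I$ and $I'$ agree exactly on $J$, then $\mathbb E[\widetilde\psi(g_I)\widetilde\psi(g_{I'})]=\mathbb E\widetilde\psi_J^2$. Such pairs form at most an $N^{-|J|}$ fraction of all pairs, and each occurs $|J|$ times in $\sum_{l,i}c_{l,i}^2$. By Eq. (5) and Eq. (3),
$$V\le\sum_{J\ne\emptyset}|J|\Big(\frac LN\Big)^{|J|}=\frac{kL}N\Big(1+\frac LN\Big)^{k-1}\le\frac{3kL}N\le\frac1{800b}.$$
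Eq. (1) now gives $\mathbb E[U\mid G\in E]\ge0.95-0.05$. Since $\psi\ge\widetilde\psi$, the lemma follows from Eq. (4). ∎

### 7.2 Put Things Together

*Proof of Theorem 3.5.* It suffices to treat Problem 3.2. We may assume $t\le k\log_2n$, because otherwise the claim follows from $M\ge2$. We may also assume that each query makes exactly $t$ probes.

Run the data structure on $S(G)$ and $\mu(y)$. By Lemma 6.5, we can fix the random string so that
$$P_0[\text{reject}]-P_1[\text{reject}]\ge1/3-o(1).\tag{6}$$

A transcript $\pi$ consists of the probed addresses, their contents and the answer. The pairs $(y,G)$ that produce $\pi$ form a rectangle $A_\pi\times E_\pi$. For fixed $G$ there are at most $2M^t$ transcripts. For fixed $y$ there are at most $2^{tW}$.

Put $a=\ln(40M^t)$ and $b=4tW$. Under the product measure $P_0$, transcripts with $\nu(A_\pi)<e^{-a}$ have total mass at most $2M^te^{-a}=0.05$. Those with $\Pr[G\in E_\pi]<e^{-b}$ have total mass at most $2^{tW}e^{-b}\le0.05$.

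If Eq. (3) held, we could apply Lemma 7.1 to all other rejecting transcripts and obtain
$$P_1[\text{reject}]\ge0.9\,(P_0[\text{reject}]-0.1)\ge P_0[\text{reject}]-0.2.$$
This contradicts Eq. (6). Since $k$ and $t$ are $n^{o(1)}$, we conclude that
$$\big(\alpha\sqrt a+\sqrt{\ln(40k)}\big)^2>\ln\frac{N}{9600\,ktW}=\ln(n/W)-o(\ln n).$$
We have $\ln(40k)=o(\ln n)$, $\ln(n/W)=\Omega(\ln n)$ and $\alpha^2\le(1+o(1))/k$. Thus $a\ge(1-o(1))k\ln(n/W)$, which proves the theorem. ∎

## 8 One-Probe Data Structure

### 8.1 A Noisy Encoding of the Target

Set
$$\ell=\sqrt{2\ln n},\quad\gamma_0=\gamma\Big(1-\frac1{\sqrt{\ln n}}\Big),\quad\sigma=\frac{\gamma_0^2}{\ell+25},\quad K=\exp\Big(\frac{(\ell+25)^2}{2\gamma_0^2}\Big).$$
Then $K=n^{(1+o(1))/(2\epsilon)}$. Let $\vartheta=\ell/\sigma$ and $m=\lceil(4\vartheta+2\ell^2)^2\rceil$.

We encode $\mu$ as $Y=(Y_1,\dots,Y_m)$, where $Y_j=\mu+\sigma\sqrt m\,Z_j$ and the $Z_j$ are independent standard Gaussian vectors. Let $p_\mu$ be the density of $Y$. It does not depend on $S$.

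Given $S$, we forecast each $Y_j$ by the exponentiated gradient rule [KW97]. For $s\in S$, start with $\omega_0(s)=1$ and define
$$w_j=\frac{\sum_s\omega_{j-1}(s)\,s}{\sum_s\omega_{j-1}(s)},\qquad\omega_j(s)=\omega_{j-1}(s)\exp\Big(\frac\vartheta m\langle s-w_j,Y_j-w_j\rangle\Big).$$
Let $\overline w(Y)=\frac1m\sum_jw_j$, which lies in $\mathcal B(S)$. Let $q$ be the density of the process in which $Y_j$, given the past, has law $\mathcal N(w_j,\sigma^2mI)$. The density $q$ does not depend on $\mu$.

**Lemma 8.1.** Let $\mu\in\mathcal B(S)$ and $Y\sim p_\mu$. With probability at least $0.97$,
$$\|\overline w(Y)-\mu\|\le\gamma_0\qquad\text{and}\qquad p_\mu(Y)\le Kq(Y).$$

*Proof.* Let $\Phi_j=\sum_s\omega_j(s)$ and $\pi_j(s)=\omega_{j-1}(s)/\Phi_{j-1}$. Given the past, the expectation of $\Phi_j/\Phi_{j-1}$ is $\sum_s\pi_j(s)e^{z_s}$, where
$$z_s=\frac\vartheta m\langle s-w_j,\mu-w_j\rangle+\frac{\ell^2}{2m}\|s-w_j\|^2.$$
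Our choice of $m$ gives $z_s^2\le1/m$. Under $\pi_j$, the vector $s-w_j$ has mean zero and mean squared norm at most $1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\sum_s\pi_j(s)e^{z_s}\le1+\frac{\ell^2/2+1}{m}.$$
Hence $\mathbb E\Phi_m\le ne^{\ell^2/2+1}=e^{\ell^2+1}$. By Markov's inequality, $\ln\Phi_m\le\ell^2+5$ with probability at least $0.98$.

Define
$$Q=\frac1m\sum_j\|\mu-w_j\|^2,\qquad\Xi=\frac1{\sqrt m}\sum_j\langle\mu-w_j,Z_j\rangle.$$
The summands of $\Xi$ are martingale differences, so $\mathbb E\Xi^2\le4$. Thus $|\Xi|\le20$ with probability at least $0.99$.

Assume both events hold. Since $\mu$ is a convex combination of vertices,
$$\vartheta(Q+\sigma\Xi)=\frac\vartheta m\sum_j\langle\mu-w_j,Y_j-w_j\rangle\le\max_s\ln\omega_m(s)\le\ell^2+5.$$
So $Q+\sigma\Xi\le\sigma(\ell+5)$. Both $Q$ and $Q+2\sigma\Xi$ are therefore at most $\sigma(\ell+25)=\gamma_0^2$.

Convexity gives $\|\overline w(Y)-\mu\|^2\le Q$, which proves the first claim. For the second,
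$$\ln\frac{p_\mu(Y)}{q(Y)}=\sum_j\frac{\|Y_j-w_j\|^2-\|Y_j-\mu\|^2}{2\sigma^2m}=\frac{Q+2\sigma\Xi}{2\sigma^2}\le\frac{\gamma_0^2}{2\sigma^2}=\ln K.\qquad∎$$

### 8.2 Put Things Together

We turn the encoding into a table by correlated sampling and hashing [BR11], in the Poisson form of [LE18].

*Proof of Theorem 3.6.* Let $M=\lceil100K\rceil$. The shared randomness is a Poisson process of points $(Y,u)\in\mathbb R^{dm}\times(0,\infty)$ with Lebesgue intensity. Each point has an independent uniform address in $[M]$.

**Preprocessing.** Let $\mathcal L$ be the set of points with $u\le4Kq(Y)$. Then $\mathbb E|\mathcal L|=4K$. For each point of $\mathcal L$, use Lemma 6.3 to choose $\lceil\ln n/\gamma^2\rceil$ vertices whose average is within $\gamma/\sqrt{\ln n}$ of $\overline w(Y)$. Store them at the address of that point. Resolve collisions arbitrarily, and fill unused cells with arbitrary vertices.

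**Query.** Select the point that minimizes $u/p_\mu(Y)$. Read the cell at its address, and output the stored vertices with equal weights.

**Correctness.** Let $\mu\in\mathcal B(S)$. The points $(Y,u/p_\mu(Y))$ form a Poisson process with intensity $p_\mu(Y)\,dY\,du$. So the selected $Y$ has density $p_\mu$, and the minimum ratio is exponential with mean $1$. The ratio is at most $4$ with probability at least $0.98$.

By Lemma 8.1, with probability at least $0.95$ the selected point belongs to $\mathcal L$ and satisfies $\|\overline w(Y)-\mu\|\le\gamma_0$. The selection does not depend on the addresses. Hence another point of $\mathcal L$ shares its address with probability at most $4K/M\le0.04$. With probability at least $0.9$, the output is within $\gamma_0+\gamma/\sqrt{\ln n}=\gamma$ of $\mu$. ∎

## 9 Hashing Lower Bound

Suppose that a scheme violates Theorem 3.8. Choose constants $\bar\rho_q>\rho_q$, $\bar\rho_u>\rho_u$ and $\theta>1/\sqrt k$ such that
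$$\sqrt{\bar\rho_q}+\theta\sqrt{\bar\rho_u}<\sqrt{1-\theta^2}.\tag{7}$$
In particular, $\bar\rho_q<1$. By Eq. (2), $\alpha\le\theta$ for large $n$.

Fix the random string so that the scheme succeeds with probability at least $2/3-o(1)$ under $P_1$. Pad hints and names to a common length $m$, where $\ln n\le m\le n^{o(1)}$.

For a fixed hint, define
$$C_j=\{g:x(g)\in A_j\},\qquad\kappa_j=\max\{\nu(C_j),1/n\}.$$
Call $g$ *light* if it lies in at most $n^{\bar\rho_u}$ of the sets $C_j$. Call a set $\mathcal J$ of names *cheap* if $\sum_{j\in\mathcal J}\kappa_j\le n^{\bar\rho_q-1}$.

### 9.1 Non-Adaptive Queries

The following is the calculation of [ALRW17], in the form that we need.

**Lemma 9.1.** Fix a hint. Let $g_1,\dots,g_k$ be independent standard Gaussian vectors and $y=\sum_l\lambda_lg_l/\|\lambda\|$. Let $\mathcal J(y)$ be a cheap set that depends only on $y$. The probability that some $g_l$ is light and lies in $\bigcup_{j\in\mathcal J(y)}C_j$ is at most $kn^{-c}$, where $c>0$ depends only on $\theta,\bar\rho_q,\bar\rho_u$.

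*Proof.* Let $\nu_j$ be the measure of the light part of $C_j$, and let $\phi_j=\Pr[j\in\mathcal J(y)]$. Then
$$\sum_j\nu_j\le n^{\bar\rho_u},\qquad\sum_j\kappa_j\phi_j\le n^{\bar\rho_q-1}.$$
Put $s=\theta\sqrt{\bar\rho_q/\bar\rho_u}$, $r=1+s$ and $p=1+\theta^2/s$. Then $(p-1)(r-1)=\theta^2\le1$, so $1/p+1/r\ge1$. Since $\nu_j\le\kappa_j$ and $\kappa_j\ge1/n$,
$$\nu_j^{1/p}\le\nu_j^{1-1/r}\kappa_j^{1/p+1/r-1}\le n^{1-1/p}\,\nu_j^{1-1/r}\kappa_j^{1/r}.$$
Each $g_l$ has correlation at most $\theta$ with $y$. By Part 2 of Lemma 6.1 and Hölder's inequality, the probability for one $l$ is at most
$$\sum_j\nu_j^{1/p}\phi_j^{1/r}\le n^{1-1/p}\sum_j\nu_j^{1-1/r}(\kappa_j\phi_j)^{1/r}\le n^{1-1/p+\bar\rho_u(1-1/r)+(\bar\rho_q-1)/r}.$$
The exponent equals
$$\frac{s}{(1+s)(s+\theta^2)}\Big(\big(\sqrt{\bar\rho_q}+\theta\sqrt{\bar\rho_u}\big)^2-(1-\theta^2)\Big),$$
which is negative by Eq. (7). ∎

### 9.2 Adaptive Queries and the Hint

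Let $h$ be any $m$-bit string, whether or not it is the true hint. Fill the buckets determined by $h$ with $S(G)$, and run the query algorithm with hint $h$ on the target of a tuple $I$. We let the algorithm stop if its behavior is undefined. We say that $I$ *wins* if:

- all planted vectors are light,
- the run opens a bucket $j$ such that $C_j$ contains a planted vector,
- the buckets opened up to and including the first such bucket form a cheap set, and their sets $C_j$ together contain at most $n^{\bar\rho_q}$ vectors of $G$.

We stop the run at that bucket. Let $F_h(G)$ be the fraction of winning tuples.

To remove the hint, we bound the probability of winning many independent queries. This is the multi-instance method for lower bounds with advice; see [CGLQ20].

**Lemma 9.2.** We have $\mathbb E\max_hF_h(G)=o(1)$.

*Proof.* Fix $h$. Draw $G$ and run the queries of $m$ independent uniform tuples in turn. The probability that all of them win is $\mathbb EF_h(G)^m$.

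Suppose that the queries so far have won, and condition on their record. The record consists of the tuples, their planted vectors, the opened buckets, and the index and value of each vector of $G$ in an opened $C_j$. It exposes at most $m(k+n^{\bar\rho_q})=o(N)$ vectors.

The record is unchanged if the unexposed vectors are replaced by any vectors outside the opened sets. Given the record, they are therefore independent, with law $\nu$ conditioned on avoiding these sets. The opened sets have total measure at most $mn^{\bar\rho_q-1}\le1/2$.

The next tuple contains an exposed index with probability $o(1)$. Otherwise, condition also on this tuple and on all vectors outside it. Its $k$ planted vectors have joint density at most $2^k$ with respect to $\nu^{\otimes k}$.

Consider a simulated run on $\mu(y)$ in which these planted vectors are deleted from $G$. Stop it just before its opened buckets would cease to be cheap. The resulting set $\mathcal J(y)$ depends only on $y$. The real and simulated runs open the same buckets until the real run first meets a planted vector, and this includes the bucket where it does so. A win thus implies the event in Lemma 9.1.

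The conditional probability of the next win is at most $\eta_n:=o(1)+2^kkn^{-c}$. This is $o(1)$ uniformly in $h$. Hence $\mathbb EF_h(G)^m\le\eta_n^m$, and
$$\mathbb E\max_hF_h(G)\le\Big(\sum_h\mathbb EF_h(G)^m\Big)^{1/m}\le2\eta_n.\qquad∎$$

### 9.3 Put Things Together

*Proof of Theorem 3.8.* We show that a successful run with the true hint is a win, except with probability $o(1)$. Assume the conclusions of Lemma 6.5.

A correct output must use a planted vertex, so the run opens a bucket containing one. By the space bound, at most $n^{1+\rho_u-\bar\rho_u+o(1)}=o(N)$ vectors of $G$ are not light. The tuple is independent of $G$, so it avoids them with probability $1-o(1)$. By the time bound, the opened sets contain at most $n^{\bar\rho_q}$ vectors.

It remains to check cheapness. Over all hints and names there are at most $4^m$ sets $C_j$. If $kN\nu(C_j)\ge16m$, the Chernoff bound shows that $C_j$ contains fewer than $kN\nu(C_j)/2$ vectors with probability at most $e^{-2m}$. Since $kN\ge n/4$, with probability $1-o(1)$ all these sets satisfy
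$$n\kappa_j\le64m\,(1+|S(G)\cap A_j|).$$
Summing over the opened buckets gives $\sum_j\kappa_j\le n^{\rho_q-1+o(1)}$, so they form a cheap set.

Thus $\mathbb E\max_hF_h(G)\ge2/3-o(1)$, contradicting Lemma 9.2. ∎

## 10 Herding Algorithm

### 10.1 Algorithm

The inequality in Theorem 3.7 is strict. We can therefore choose a constant $0<\delta<\gamma/5$ such that
$$\sqrt{\rho_q}+\theta\sqrt{\rho_u}\ge\sqrt{1-\theta^2}\qquad\text{for all }\theta\in[\gamma-5\delta,1].\tag{8}$$

Compute $o$ as in Lemma 6.3, and apply $z\mapsto(z-o)/(1+\delta)$ to vertices and targets. In the new coordinates, the vertices lie in the unit ball and $0$ is a known convex combination of $O(1)$ vertices. The required distance becomes $\gamma'=\gamma/(1+\delta)\ge\gamma-\delta$.

Call $\tau_0$ *admissible* if it is a positive multiple of $\delta$ and $\tau_1:=\tau_0+\gamma'-4\delta$ is less than $1$. There are $O(1)$ admissible values. For each of them,
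$$\frac{\tau_1-\tau_0}{1-\tau_0\tau_1}\ge\gamma'-4\delta\ge\gamma-5\delta.$$
By Eq. (8), Lemma 6.4 applies to these thresholds.

**Lemma 10.1.** For each admissible $\tau_0$, there is a search structure with the costs in Theorem 3.7 and the following guarantee. Let $u$ be a fixed unit vector such that some vertex has $\langle u,x\rangle\ge\tau_1+\delta$. With probability $1-1/\mathrm{poly}(n)$, the structure returns a vertex with $\langle u,x\rangle\ge\tau_0-\delta$.

*Proof.* Lift each vertex to $(x,\sqrt{1-\|x\|^2})$ and the query to $(u,0)$. Apply a $\mathsf{JL}$ transform [JL84] to dimension $O(\delta^{-2}\log n)$ and renormalize. With probability $0.99$, this changes every inner product with the query by at most $\delta$.

Build the structure of Lemma 6.4 on the projected vertices. A query scans the listed buckets until it finds an entry whose projected inner product is at least $\tau_0$. Cut off preprocessing and queries at a large constant times their expected cost bounds. The success probability is still at least $1/2$. Use $O(\log n)$ independent copies, and check the candidate from each copy in $O(d)$ time. ∎

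Let $T=\lceil8\delta^{-2}\ln(1/\gamma')\rceil$. We build an independent search structure for each iteration $j\in[T]$ and each admissible $\tau_0$.

**Algorithm 1: Herding with normalized residuals**

1. Set $w\leftarrow0$.
2. For $j=1,\dots,T$:
   1. Set $r\leftarrow\mu-w$. If $\|r\|\le\gamma'$, go to Step 3.
   2. Set $u\leftarrow r/\|r\|$ and $\tau\leftarrow\langle u,w\rangle$.
   3. If $\tau\le-\delta$, set $x\leftarrow0$.
   4. Otherwise, let $\tau_0$ be the multiple of $\delta$ in $[\tau+2\delta,\tau+3\delta)$. Obtain $x$ by querying structure $(j,\tau_0)$ with $u$. Fail if $\tau_0$ is not admissible or no vertex is returned.
   5. Set $w\leftarrow w+\eta(x-w)$, where $\eta=\min\{1,\delta\|r\|/4\}$.
3. Return the original vertices and weights that represent $w$.

### 10.2 Convergence and Runtime

*Proof of Theorem 3.7.*

**Convergence.** Let $\mu$ lie in the hull, and consider an iteration with $\|r\|>\gamma'$. We claim that $\langle u,x-w\rangle\ge\delta$ with high probability. If $\tau\le-\delta$, this holds for $x=0$.

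Otherwise $\tau_0>0$. Since $\mu$ is a convex combination of vertices, some vertex $x^*$ satisfies
$$\langle u,x^*\rangle\ge\langle u,\mu\rangle=\tau+\|r\|>\tau+\gamma'>\tau_1+\delta.$$
In particular $\tau_1<1$, so $\tau_0$ is admissible. Both $u$ and $\tau_0$ are independent of the structures built for iteration $j$. Lemma 10.1 therefore returns a vertex with $\langle u,x\rangle\ge\tau_0-\delta\ge\tau+\delta$, which proves the claim.

Since $\|r\|\le2$, the step size is $\eta=\delta\|r\|/4$. Using $\|x-w\|\le2$, we obtain
$$\|r-\eta(x-w)\|^2\le\|r\|^2-2\eta\delta\|r\|+4\eta^2=(1-\delta^2/4)\|r\|^2.$$
The initial residual has norm at most $1$. After $T$ iterations its norm is at most $\gamma'$, which is $\gamma$ in the original coordinates. A union bound over the iterations gives failure probability $1/\mathrm{poly}(n)$.

**Space and running time.** Computing $o$ takes $O(nd)$ time. There are $O(1)$ search structures and $O(1)$ iterations, so the bounds follow from Lemma 10.1.

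**Hashing model.** Let $d=n^{o(1)}$. The hint lists the vertices that define $o$, and each of them gets a singleton bucket. The other buckets are preimages of the regions in Lemma 6.4.

The model charges for a whole bucket, whereas our scan stops at the first acceptable entry. To account for this, let $\Gamma_0$ be the input grid. Let $\Gamma_{i+1}$ keep each point of $\Gamma_i$ independently with probability $1/2$. In place of scanning a bucket, open its intersections with $\Gamma_i$ for $i=\lceil\log_2n\rceil,\dots,0$, and stop when an acceptable entry appears.

The last intersection contains $O(1)$ acceptable entries in expectation. Every other cost grows by a factor of $O(\log n)$. Markov's inequality then gives the same exponents with success probability at least $2/3$. ∎
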